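# The optimality of bidualization among tractable convex regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**
The paper considers the envelope of a union of subspaces in $\mathbb R^n$, that is, the biconjugate of half the squared $\ell_2$-norm restricted to the union. The envelope is tractable whenever the projection onto the union is. For a union of complexity $D$, we show that it denoises with risk $O((\sigma^2D)^{2/3})$ and recovers signals from $m$ Gaussian measurements with relative error $O(D/m)$. The main result is that no tractable convex regularizer improves on either rate in general. This holds up to an arbitrarily small power of $n$ if one-way functions exist. It holds unconditionally, up to logarithmic factors, for regularizers that access the union only through its projection. On the same instances, hard thresholding attains risk $O(\sigma^2D)$ and exact recovery from $O(D)$ measurements, and so does an intractable convex regularizer. Thus neither convexity nor tractability alone costs anything on these instances, but the two together do.

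**Keywords** Biconjugate · Sparse envelope · Union of subspaces · Convex regularization · Computational lower bounds

## 1 Introduction

A *model* is a finite union of subspaces $\Sigma=L_1\cup\dots\cup L_M\subseteq\mathbb R^n$. We say that it has *complexity* $D$ if $1\le\max_j\dim L_j+\log M\le D$. Our object of study is the function

$$
s_\Sigma(x)=\begin{cases}\frac12\|x\|^2,&x\in\Sigma,\\ \infty,&\text{else},\end{cases}
$$

and its biconjugate $\mathcal S_\Sigma=s_\Sigma^{**}$, which we call the *envelope* of the model. For the set of $k$-sparse vectors, this is the sparse envelope of Beck and Refael [4], equal to half the squared $k$-support norm [1]. They showed that its value and proximal mapping can be computed in expected linear time, and they proposed studying other functions in place of the squared norm.

Being the best convex minorant of $s_\Sigma$ does not make the envelope the best regularizer. Indeed, it fails to recover some sparse vectors that the $\ell_1$-norm recovers [19]. One might therefore expect a better general way to turn a model with a cheap projection into a cheap convex regularizer. We show that there is essentially none.

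### 1.1 Prototype problems

**(I) Denoising** A signal $x\in\Sigma$ is observed as $x+\sigma g$, where $g$ is a standard Gaussian vector. The risk of an estimator $P:\mathbb R^n\to\mathbb R^n$ is

$$
\operatorname{risk}_\sigma(P)=\sup_{x\in\Sigma,\ \|x\|\le1}\mathbb E\|P(x+\sigma g)-x\|^2 .
$$

A proper closed convex regularizer $R$, which may depend on $\sigma$, gives the estimator $P=\operatorname{prox}_R$. This estimator is nonexpansive, meaning 1-Lipschitz.

**(II) Recovery from linear measurements** Let $A$ be an $m\times n$ matrix with independent $N(0,1/m)$ entries. Given $Ax$, we solve

$$
\min\{R(v):Av=Ax\},\tag{1.1}
$$

where $R$ is proper, closed and convex, and is chosen before $A$ is drawn. Let $\operatorname{err}_m(R)$ be the infimum of the numbers $r$ with the following property. For each $x\in\Sigma$, with probability at least $1/2$, problem (1.1) attains a finite minimum and all its solutions are within $r\|x\|$ of $x$.

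### 1.2 The price of tractable convexity

In Sect. 2 we bound the risk and the error of the envelope for every model. In Sect. 3 we construct models with a polynomial-time projection, and in Sects. 4 and 5 we prove matching lower bounds on them. The outcome for these models, with $m\ge CD$, is as follows.

| Method | Denoising risk | Recovery error |
|---|---|---|
| Hard thresholding (tractable, nonconvex) | $O(\sigma^2D)$ | $0$ |
| Best convex regularizer (intractable) | $O(\sigma^2D)$ | $0$ |
| The envelope (tractable, convex) | $O((\sigma^2D)^{2/3})$ | $O(D/m)$ |
| Every tractable convex regularizer | $\ge n^{-\gamma}(\sigma^2D)^{2/3}$ | $\ge n^{-\gamma}D/m$ |

Here $\gamma>0$ is arbitrarily small. The last row is Theorem 5.1, which gives the ranges of $\sigma$ and $m$. In particular, $O(n^\gamma\log n)$ measurements suffice for iterative hard thresholding, whereas exact recovery by any tractable convex regularizer requires $\Omega(n)$.

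Earlier limitations of convex regularization are of a different kind. The bounds of [16] concern combinations of given norms, and the nonconvex benchmark there is intractable. Those of [21] concern separable penalties and a badly conditioned design. The gaps in [8, 18] arise in the proportional regime and do not depend on the cost of evaluating the penalty. The trade-offs in [9] are along particular hierarchies of relaxations. Hardness results such as [5] apply to all efficient algorithms, so they do not separate convex from nonconvex methods. The best convex regularizer for a model, without computational restrictions, is studied in [19]. We know of no earlier polynomial gap between all tractable convex regularizers and both of the first two rows of the table.

**Notation** We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the coordinate vectors. $H_\Sigma(y)$ is a point of $\Sigma$ nearest to $y$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The Gaussian width of a compact set is $w(U)=\mathbb E\max_{u\in U}\langle g,u\rangle$. We use three standard facts [12, 20].

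- **(G1)** A 1-Lipschitz function $F$ of a standard Gaussian vector has variance at most 1 and satisfies $\mathbb P(F-\mathbb EF\ge a)\le e^{-a^2/2}$ for $a\ge0$.
- **(G2)** If $\Gamma$ is a standard Gaussian matrix and $U,V$ are compact sets of unit vectors, then $\mathbb E\min_{u\in U}\max_{v\in V}\langle v,\Gamma u\rangle\ge w(V)-w(U)$.
- **(G3)** On a fixed subspace of dimension $b$, the inequalities $\frac34\|u\|^2\le\|Au\|^2\le\frac54\|u\|^2$ hold with probability at least $1-2e^{Cb-cm}$.

## 2 Performance of the envelope

### 2.1 Computing with the envelope

Let $B_\Sigma$ be the convex hull of the unit vectors of $\Sigma$, and let $\|\cdot\|_\Sigma$ be its gauge, the atomic norm of [10]. The first lemma is the general form of [4, Lemma 2.1 and Remark 2.1].

**Lemma 2.1** *We have $s_\Sigma^*(y)=\frac12\|H_\Sigma(y)\|^2$ and $\mathcal S_\Sigma=\frac12\|\cdot\|_\Sigma^2$. Moreover, $\|x\|_\Sigma=\|x\|$ on $\Sigma$. Every $z$ with $\|z\|_\Sigma<\infty$ is the mean of a finitely supported random vector $v\in\Sigma$ with $\|v\|=\|z\|_\Sigma$.*

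*Proof* Maximizing over each $L_j$ separately gives the formula for $s_\Sigma^*$. The function $\|H_\Sigma(\cdot)\|$ is the support function of $B_\Sigma$, so the formula for $\mathcal S_\Sigma$ follows from [17, Corollary 15.3.1]. The remaining claims follow from the definition of $B_\Sigma$ and its inclusion in the Euclidean unit ball. □

Our notion of tractability is deliberately weak, since this strengthens the lower bounds. It allows unlimited preprocessing of the model and asks only for inverse polynomial accuracy.

**Definition 2.1** Consider a sequence of mappings $P$, or of functions $R$, indexed by $n$. It is *tractable* if, for every constant $a$, circuits of size polynomial in $n$ perform the corresponding task below. Inputs are rational, with numerators and denominators bounded by $n^a$.

(a) For a mapping $P$: given $y$, return a point within $n^{-a}$ of $P(y)$.

(b) For a function $R$: given $\varepsilon>0$, a matrix $B$ with at most $2n$ rows and a vector $y$, return a point within $\varepsilon$ of some $v$ satisfying

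$$
\|Bv-y\|\le2\varepsilon,\qquad R(v)\le\inf\{R(u):\|Bu-y\|\le\varepsilon,\ \|u\|\le n^a\},\tag{2.1}
$$

whenever the infimum is finite.

**Lemma 2.2** *Suppose that $H_\Sigma$ is computable in polynomial time and that $\Sigma$ contains the coordinate axes. Then $\mathcal S_\Sigma$ is tractable, and so is $\operatorname{prox}_{\lambda\mathcal S_\Sigma}$ for $\lambda\ge n^{-O(1)}$.*

*Proof* By Lemma 2.1 and Moreau's decomposition, $y-\operatorname{prox}_{\lambda\mathcal S_\Sigma}(y)$ minimizes the strongly convex function

$$
u\mapsto\tfrac1{2\lambda}\|H_\Sigma(u)\|^2+\tfrac12\|u-y\|^2 .
$$

The minimizer has norm at most $\|y\|$, and $H_\Sigma(u)/\lambda+u-y$ is a subgradient. The projected subgradient method [3] therefore needs polynomially many steps.

For task (b), we may assume $B\neq0$. The optimal value $b^*$ of $\|u\|_\Sigma$ in (2.1) is at most $n^{a+1/2}$, since $\|\cdot\|_\Sigma\le\|\cdot\|_1$. Increase $b$ from $0$ in steps of size $\varepsilon/(2\|B\|)$. For each $b$, minimize the residual over $bB_\Sigma$ to accuracy $\varepsilon/2$ by the conditional gradient method [3], whose linear subproblem is solved by $H_\Sigma$. Stop when the residual is at most $2\varepsilon$. Shrinking an optimal $u$ shows that this happens for some $b\le b^*$. □

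### 2.2 Error bounds

**Theorem 2.1** *Let $\Sigma$ be a model of complexity $D$.*

*(a) If $\lambda=(\sigma^2D)^{1/3}$, then $\operatorname{risk}_\sigma(\operatorname{prox}_{\lambda\mathcal S_\Sigma})\le C(\sigma^2D)^{2/3}$.*

*(b) If $m\ge CD$, then $\operatorname{err}_m(\mathcal S_\Sigma)\le CD/m$.*

*Proof* (a) Let $x\in\Sigma$ with $\|x\|\le1$. Write $\hat x=\operatorname{prox}_{\lambda\mathcal S_\Sigma}(x+\sigma g)$ and $h=\hat x-x$. Represent $\hat x=\mathbb E_vv$ as in Lemma 2.1, and set $V^2=\mathbb E_v\|v-x\|^2$. Then

$$
\mathcal S_\Sigma(\hat x)-\mathcal S_\Sigma(x)=\langle x,h\rangle+\tfrac12V^2 .
$$

Let $W$ be the largest norm of the projection of $g$ onto one of the subspaces $L_j+\mathbb Rx$. Then $\langle g,h\rangle\le WV$, and $\mathbb EW^2\le CD$ by (G1) and a union bound. Since $\sigma g-h\in\lambda\partial\mathcal S_\Sigma(\hat x)$,

$$
\|h\|^2\le\sigma\langle g,h\rangle-\lambda\big(\mathcal S_\Sigma(\hat x)-\mathcal S_\Sigma(x)\big)
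\le\sigma WV-\frac\lambda2V^2+\lambda\|h\|
\le\frac{\sigma^2W^2}{2\lambda}+\frac{\lambda^2}2+\frac{\|h\|^2}2 .
$$

Thus $\mathbb E\|h\|^2\le C\sigma^2D/\lambda+\lambda^2$.

(b) Let $\ell=\lfloor cm/D\rfloor\ge1$. With probability at least $1/2$, (G3) holds on all sums of $\ell+1$ of the subspaces $L_j$. By homogeneity, assume that $\|x\|=1$. A solution $\hat x=x+h$ of (1.1) is the mean of a random $v\in\Sigma$ with $\|v\|\le1$, so

$$
\mathbb E\|v-x\|^2\le-2\langle x,h\rangle\le2\|h\|.
$$

We now use a sampling argument, as in [15]. Let $u$ be the average of $\ell$ independent copies of $v-x$. Since $\mathbb Eu=h$ and $Ah=0$,

$$
\frac34\|h\|^2\le\frac34\mathbb E\|u\|^2\le\mathbb E\|Au\|^2=\frac1\ell\,\mathbb E\|A(v-x)\|^2\le\frac5{2\ell}\|h\| .
$$

Hence $\|h\|\le4/\ell$. □

**Remark 2.1** (the nonconvex benchmark) For $x\in\Sigma$, the definition of a nearest point gives

$$
\|H_\Sigma(y)-x\|^2\le2\langle y-x,H_\Sigma(y)-x\rangle .
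$$

Consequently, $\operatorname{risk}_\sigma(H_\Sigma)\le C\sigma^2D$. If (G3) holds on all sums of three subspaces, which takes $m\ge CD$ measurements, the same inequality shows that the iteration

$$
x^{j+1}=H_\Sigma\big(x^j+A^T(Ax-Ax^j)\big)
$$

at least halves the distance to $x$ at each step. This is the known guarantee for iterative hard thresholding [6].

## 3 A model with a hidden seed

### 3.1 Construction and projection

From now on, $n$ is sufficiently large, $2\le d\le k\le n/200$ and $p=n-d-1$. Vectors are written in three blocks, $y=(y_0,y',y'')\in\mathbb R\times\mathbb R^d\times\mathbb R^p$. Let $G:\{0,1\}^d\to\{-1,1\}^p$ be any mapping. Later it will be a pseudorandom generator.

Our signals store a seed $s$ in the parities of the second block and a small copy of $G(s)$ in the third. The projection reads the seed by rounding. A convex method, as we will see, must work almost equally well when the second block is replaced by a random point, and so it must recognize $G(s)$ without the seed. Related cryptographic constructions appear in robust classification [7, 11] and in posterior sampling [13].

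Call $q$ *admissible* if it is a power of two with $36k\le q\le p$. For admissible $q$, define

$$
\eta_q=\frac{\lfloor\sqrt k\rfloor}{8\sqrt q},\qquad Q_q=\left\lceil\frac{10^5d^4}{\eta_q}\right\rceil,\qquad\Lambda_q=2dQ_q .
$$

For $t\in\mathbb R^d$ and $\omega\in\{-1,1\}^p$, define

$$
\theta_q(\omega)=\frac1{\sqrt q}\big(0,0,(\omega_1,\dots,\omega_q,0,\dots,0)\big),\qquad
x_q(t,\omega)=(Q_q,t,0)+\eta_q\theta_q(\omega).
$$

The model $\Sigma_G$ is the union of the sparse model $\Sigma_0=\{y:\|y''\|_0\le k\}$ and the planes

$$
\operatorname{span}\{x_q(T,G(T\bmod2)),\ (0,e_i,0)\},\tag{3.1}
$$

where $q$ is admissible, $T\in\mathbb Z^d\cap[-Q_q,Q_q]^d$ and $1\le i\le d$. It contains the coordinate axes and has complexity $Ck\log n$.

We omit the index $q$ when it is fixed. Two consequences of the definition will be used repeatedly. First, if $T\in[-Q,Q]^d$ and $T_j\in s_j+2\mathbb Z$ for all but at most one $j$, then

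$$
x(T,G(s))\in\Sigma_G,\qquad\|x(T,G(s))\|\le\Lambda.\tag{3.2}
$$

Second,

$$
\eta^2\le\frac k{64q},\qquad\Lambda\ge\frac1\eta,\qquad\frac\eta\Lambda\ge\frac{ck}{qd^5}.\tag{3.3}
$$

**Lemma 3.1** *A nearest point in $\Sigma_G$ can be found in polynomial time with at most $2d\log_2n$ evaluations of $G$.*

*Proof* The projection onto $\Sigma_0$ is hard thresholding of the third block. Suppose that a point $\nu x(T,G(T\bmod2))+\nu'(0,e_i,0)$ of a plane (3.1) is strictly closer to $y$ than $\Sigma_0$ is. Let $b$ be the norm of the first $q$ coordinates of $y''$. Since $\operatorname{dist}^2(y,\Sigma_0)\le\|y''\|^2-\frac kqb^2$, we obtain

$$
(y_0-\nu Q)^2+\sum_{j\ne i}(y_j'-\nu T_j)^2<2|\nu|\eta b-\frac kqb^2\le\frac{q\nu^2\eta^2}k\le\frac{\nu^2}{64}.
$$

Thus $\nu\ne0$. We may write $y_0=\nu(Q+\delta_0)$ and $y_j'=\nu(T_j+\delta_j)$ for $j\ne i$, with all $|\delta_j|\le1/8$. It follows that

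$$
\left|\frac{Qy_j'}{y_0}-T_j\right|=\left|\frac{Q\delta_j-T_j\delta_0}{Q+\delta_0}\right|<\frac12 .
$$

Rounding therefore determines $T_j$ for all $j\ne i$. The plane depends on $T_i$ only through its parity. It suffices to compare $\Sigma_0$ with at most two planes for each pair $(q,i)$. □

### 3.2 A convex regularizer with the nonconvex rates

The next theorem shows that convexity alone is no obstacle on $\Sigma_G$.

**Theorem 3.1** *For every $G$, there is a finite convex function $R$ such that, on $\Sigma_G$,*

$$
\operatorname{risk}_\sigma(\operatorname{prox}_{\sigma R})\le C\sigma^2k\log n\quad(\sigma>0),\qquad
\operatorname{err}_m(R)=0\quad(m\ge Ck\log n).
$$

*Proof* Let $\Theta$ be the set of distinct vectors $\pm\theta_q(G(s))$, viewed in $\mathbb R^p$, and let $N=|\Theta|\le2^{d+1}\log_2n$. Set $\kappa=\sqrt{2\log(8p)}$ and $r=\sqrt{2\log(4N)}$, so that $r\le\kappa\sqrt k$.

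The cube $I=[-\kappa,\kappa]^p$ has Gaussian measure at least $3/4$. Power diagrams with given distinct sites and prescribed cell masses exist for any positive continuous density on a cube [2]. Hence there are numbers $\rho_\theta$, with $\min_\theta\rho_\theta=0$, such that each cell

$$
F_\theta=\{v\in I:\langle v,\theta\rangle-\rho_\theta\ge\langle v,\theta'\rangle-\rho_{\theta'}\text{ for all }\theta'\in\Theta\}
$$

has Gaussian measure at least $3/(4N)$. This exceeds $e^{-r^2/2}$, so the convex set $F_\theta$ contains a point of norm at most $r$. Comparing with a $\theta'$ for which $\rho_{\theta'}=0$ gives $\rho_\theta\le2r$.

With $b=2\kappa\sqrt k+r$, define

$$
K=\{v:\|v\|_\infty\le2\kappa,\ \langle v,\theta\rangle\le b+\rho_\theta\text{ for all }\theta\in\Theta\},\qquad R(y)=\max_{v\in K}\langle v,y''\rangle .
$$

For $x\in\Sigma_G$, let $F$ be the face of $K$ that maximizes $\langle\cdot,x''\rangle$, so that $\partial R(x)=\{0\}\times\{0\}\times F$. We bound $\operatorname{dist}(g'',F)$ in two cases.

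**Case I** *$x''$ has support $S$ with $|S|\le k$.* Let $\bar g$ be $g''$ with its coordinates in $S$ set to zero. With probability at least $1/2$, we have $g''\in I$ and $\langle\bar g,\theta\rangle\le r$ for all $\theta\in\Theta$. Then $\bar g+2\kappa\operatorname{sign}(x'')$ belongs to $F$ and is within $3\kappa\sqrt k$ of $g''$.

**Case II** *$x''$ is a positive multiple of $\theta\in\Theta$.* With probability at least $1/(4N)$, we have $g''\in F_\theta$ and $|\langle g'',\theta\rangle|\le r$. Then

$$
\nu=b+\rho_\theta-\langle g'',\theta\rangle\in[0,6\kappa\sqrt k].
$$

The point $v=g''+\nu\theta$ satisfies $\langle v,\theta'\rangle\le b+\rho_{\theta'}$ for all $\theta'$, with equality for $\theta'=\theta$. Also $\|v\|_\infty\le2\kappa$, because $q\ge36k$. Thus $v\in F$.

In both cases, $\operatorname{dist}(g'',F)\le6\kappa\sqrt k$ with probability at least $e^{-r^2/2}$. By (G1), its mean is at most $7\kappa\sqrt k$, and therefore

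$$
\mathbb E\operatorname{dist}^2(g,\partial R(x))\le d+2+49\kappa^2k\le Ck\log n .
$$

The two conclusions now follow as in [9, 10]. Since $\operatorname{prox}_{\sigma R}(x+\sigma v)=x$ for $v\in\partial R(x)$, the denoising error is at most $\sigma\operatorname{dist}(g,\partial R(x))$. For recovery, let $U$ be the set of unit vectors $u$ with $\langle v,u\rangle\le0$ for all $v\in\partial R(x)$. Its width is at most $\mathbb E\operatorname{dist}(g,\partial R(x))$. By (G1) and (G2), $\ker A$ misses $U$ with probability at least $1/2$ when $m\ge Ck\log n$. In that event, $x$ is the unique solution of (1.1). □

## 4 Reduction to a distinguishing test

A *test* is a randomized procedure that accepts or rejects a string $\omega\in\{-1,1\}^p$. Its *advantage* is the probability that it accepts $G(s)$ for uniform $s$, minus the probability that it accepts a uniform string. We show that any convex method that substantially improves on Theorem 2.1 yields a test with constant advantage. Throughout the section, the model is $\Sigma_G$ and $t$ is uniform on $[-Q/2,Q/2]^d$.

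### 4.1 Nonexpansive denoisers

The first lemma removes the seed from the second block.

**Lemma 4.1** *Fix $q$, $s$ and $\tau>0$. Let $\Phi$ be nonexpansive, and suppose that $\mathbb E\|\Phi(x+\tau g)-x\|^2\le\eta^2/100$ for all points $x$ in (3.2). Then $z=x(t,G(s))$ satisfies*

$$
\mathbb E\|\Phi(z+\tau g)-z\|^2\le\eta^2/25 .
$$

*Proof* Round each $t_j$, independently and without bias, to one of its two neighbors $T_j$ in $s_j+2\mathbb Z$. Let $x=x(T,G(s))$ and $u(y)=y-\Phi(y+\tau g)$, with the same $g$ for all $y$. Nonexpansiveness gives

$$
\|u(z)-u(x)\|^2\le2\langle u(z)-u(x),z-x\rangle .
$$

The term $\langle u(z),z-x\rangle$ has mean zero, since $\mathbb E[x\mid t,g]=z$.

Let $b(T)=\mathbb E[T-t\mid T]$. If $|T_j|\le Q/2-2$, the conditional law of $t_j$ is symmetric about $T_j$, and $b_j(T)=0$. The opposite event has probability at most $8/Q$, and always $|b_j(T)|\le2$. Hence $\mathbb E\|b(T)\|\le16d/Q$. Conditioning on $T$, we get

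$$
\mathbb E\|u(z)-u(x)\|^2\le2\,\mathbb E\langle u(x),(0,b(T),0)\rangle\le2\cdot\frac\eta{10}\cdot\frac{16d}Q\le\frac{\eta^2}{100}.
$$

The triangle inequality in $L^2$ completes the proof. □

**Lemma 4.2** *Let $(Ck/n)^3\le\sigma^2k\le1$. There is a test, making one call to a mapping $P$, whose advantage is at least $0.1$ whenever $P$ is nonexpansive and*

$$
\operatorname{risk}_\sigma(P)\le c\,d^{-10}(\sigma^2k)^{2/3}.
$$

*Proof* Let $q$ be the smallest power of two that is at least $36k(\sigma^2k)^{-1/3}$. It is admissible by the assumed range of $\sigma$. Set $\Phi(y)=\Lambda P(y/\Lambda)$ and $\tau=\Lambda\sigma$. By (3.3), the hypothesis of Lemma 4.1 holds for every $s$ if $c$ is small enough. Also $\tau\ge\eta/\sqrt q$, since $\sigma^2\ge k^2/q^3\ge\eta^4/q$ and $\Lambda\ge1/\eta$.

Given $\omega$, the test draws $t$, $g$ and a uniform index $j\le q$. It evaluates $\Phi(x(t,\omega)+\tau g)$ to accuracy $0.1\eta/\sqrt q$. It accepts if the $j$th coordinate of the third block has sign $\omega_j$.

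Suppose that $\omega=G(s)$. A wrong sign means that the corresponding coordinate of the exact output is in error by at least $0.9\eta/\sqrt q$. By Lemma 4.1, the rejection probability is at most $1/(25\cdot0.81)<0.05$.

Now suppose that $\omega$ is uniform. The only information about $\omega_j$ in the argument of $\Phi$ is $\eta\omega_j/\sqrt q+\tau g_j''$. Any guess of $\omega_j$ is therefore wrong with probability at least $\mathbb P(N(0,1)>1)>0.158$. □

### 4.2 Convex recovery programs

The solution of (1.1) need not depend continuously on the data, so a different argument is required. We first show that the sublevel set of any convex function is almost flat near a random point. No bound on the growth of the function is needed.

**Lemma 4.3** *Let $f:\mathbb R^d\to(-\infty,\infty]$ be closed, convex and finite on a neighborhood of $[-Q/2,Q/2]^d$, and let $0<\alpha\le1$. With probability at least $1-52d^4/(\alpha Q)$ over $t$, there exist an index $i$ and numbers $\xi_j\in[-1,1]$, $j\ne i$, such that every vector*

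$$
\Delta=\sum_{j\ne i}a_j(e_j+\xi_je_i),\qquad\sum_{j\ne i}|a_j|\le2d,
$$

*satisfies*

$$
f(t+\Delta)\ge f(t),\qquad\operatorname{dist}\big(t+\Delta,\{f\le f(t)\}\big)\le\alpha.\tag{4.1}
$$

*Proof* For $u\ne0$, let $E_u$ be the set of points $t$ of the cube at which both $f(t+u)$ and $f(t-u)$ exceed $f(t)$. If $t$ and $t'=t+\nu u$ were both in $E_u$ with $\nu\ge1$, convexity would give both $f(t')>f(t)$ and $f(t)>f(t')$. Thus $E_u$ meets each line parallel to $u$ in a set of length at most $\|u\|$. The projection of the cube onto $u^\perp$ has volume $Q^{d-1}\|u\|_1/\|u\|$, so

$$
\mathbb P(t\in E_u)\le\|u\|_1/Q .
$$

For $i\ne j$, write $u_\xi=2d(e_j+\xi e_i)$ and $J_{ij}=\{\xi\in[-2,2]:t\in E_{u_\xi}\}$. The expected length of $J_{ij}$ is at most $24d/Q$. By Markov's inequality, all these sets have length less than $\alpha/(2d)$, except with probability at most $48d^4/(\alpha Q)$.

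We also exclude the event that $t$ minimizes $f$ but some point $t\pm2de_j$ does not. The set of minimizers is convex, so this event has probability at most $2d\cdot2d/Q$. For the remaining $t$, there are two cases.

**Case I** *$t$ minimizes $f$.* Take any $i$ and all $\xi_j=0$. Every $t+\Delta$ is then a minimizer.

**Case II** *$t$ does not minimize $f$.* Choose $v\in\partial f(t)$, necessarily nonzero. Let $i$ maximize $|v_i|$, and set $\xi_j=-v_j/v_i$. Then $\langle v,\Delta\rangle=0$, which proves the first inequality in (4.1).

Fix $j\ne i$ and $\varsigma\in\{-1,1\}$. The inequality $\varsigma\langle v,u_\xi\rangle<0$ holds for all $\xi$ on one side of $\xi_j$. On that side, choose $\xi\notin J_{ij}$ within $\alpha/(2d)$ of $\xi_j$. The subgradient inequality gives $f(t-\varsigma u_\xi)>f(t)$. Since $\xi\notin J_{ij}$, it follows that $f(t+\varsigma u_\xi)\le f(t)$. Hence $t+\varsigma u_{\xi_j}$ is within $\alpha$ of the sublevel set. The distance to this set is a convex function, so the second inequality in (4.1) follows. □

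The next lemma is a standard consequence of applying Gordon's inequality twice.

**Lemma 4.4** *Let $U$ be a compact convex set that is disjoint from $\ker A$ with probability at least $1/2$. Let $A'$ have $m'=200m$ rows and independent $N(0,1/m')$ entries. Then, with probability at least $0.99$, we have $\|A'u\|\ge\|u\|/2$ for all $u\in U$.*

*Proof* Assume that $U$ is nonempty, and let $\bar U=\{u/\|u\|:u\in U\}$. If $0\notin AU$, separation shows that

$$
Z=\min_{\|y\|=1}\max_{u\in\bar U}\langle y,\sqrt m\,Au\rangle
$$

is negative. Thus $\mathbb EZ\le2$ by (G1), and $w(\bar U)\le\sqrt m+2$ by (G2). Applying (G2) again gives

$$
\mathbb E\min_{u\in\bar U}\|\sqrt{m'}A'u\|\ge\sqrt{m'-1}-\sqrt m-2\ge\tfrac12\sqrt{m'}+4 .
$$

The claim follows from (G1). □

We now show that a good regularizer compresses the outputs of $G$.

**Lemma 4.5** *Let $k\le m\le cn$. There is a test, making one call to a solver for (2.1), whose advantage is at least $1/2$ whenever $R$ is proper, closed and convex and*

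$$
\operatorname{err}_m(R)\le\frac{ck}{md^5}.
$$

*Proof* Let $q$ be the smallest power of two that is at least $2\cdot10^6m$. It is admissible by the assumed range of $m$. Set $\alpha=\eta/100$. By (3.3), we may assume that $\Lambda\operatorname{err}_m(R)<\alpha$.

**The test.** Given $\omega$, write $\theta=\theta(\omega)$. Draw $t$ and an independent matrix $A'$ as in Lemma 4.4, and set $z_0=(Q,t,0)$. Round $\eta A'\theta$, with error at most $\alpha$, to a point $\mu$ of the grid $(\alpha/\sqrt{m'})\mathbb Z^{m'}$. Reject if $\|\mu\|>201\alpha$. Otherwise, call the solver with $\varepsilon=5\alpha$ and the residual

$$
Bv-y=\begin{pmatrix}A'(v-z_0)-\mu\\ (v-z_0)/100\end{pmatrix}.\tag{4.2}
$$

Accept if its output $\hat v$ satisfies

$$
\|\hat v-z_0\|\le11\eta,\qquad\langle\theta,\hat v-z_0\rangle\ge\eta/2.\tag{4.3}
$$

**Uniform strings.** Fix $t$ and $A'$. The output depends on $\omega$ only through $\mu$. A volume comparison bounds the number of possible values of $\mu$ by $(202\sqrt{2\pi e})^{m'}\le e^{7m'}$. For each fixed output, Hoeffding's inequality bounds the probability of (4.3) by $e^{-q/968}$. The acceptance probability is therefore at most $e^{7m'-q/968}<0.01$.

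**Outputs of $G$.** Fix $s$ and let $\omega=G(s)$. Consider the closed convex function

$$
f(T)=\min\{R(v):\|v-x(T,\omega)\|\le\alpha\}.
$$

By the recovery assumption, $f$ is finite at every $T$ in (3.2), and hence on $[-Q+1,Q-1]^d$. The conclusion of Lemma 4.3 therefore holds with probability at least $0.94$. Fix such a $t$.

Choose $a_j\in[-1,1]$ with $t_j+a_j\in s_j+2\mathbb Z$ for $j\ne i$, and let $\Delta$ be the corresponding vector in Lemma 4.3. Define

$$
z=x(t,\omega),\qquad x=x(t+\Delta,\omega),\qquad K=\{v:R(v)\le f(t+\Delta)\}.
$$

Since $\|t+\Delta\|_\infty\le Q/2+d\le Q$, the point $x$ satisfies (3.2). Apply the first part of (4.1) to $\Delta$ and the second to $2\Delta$. This gives vectors $w_1,w_2$, independent of $A'$, with

$$
z+w_1\in K,\qquad2x-z+w_2\in K,\qquad\|w_1\|\le\alpha,\qquad\|w_2\|\le2\alpha.\tag{4.4}
$$

With probability at least $1/2$ over $A$, problem (1.1) has solutions and all of them are within $\alpha$ of $x$. Its optimal value is then at least $f(t+\Delta)$. Every point of $K\cap(x+\ker A)$ is consequently a solution, and so is within $\alpha$ of $x$. Thus Lemma 4.4 applies to

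$$
U=\{u\in K-x:\langle\theta,u\rangle\le-2\alpha,\ \|u\|\le1\}.
$$

With probability at least $0.98$ over $A'$, its conclusion holds and $A'$ at most doubles the norms of $\theta$, $w_1$ and $w_2$. Assume this event. In particular, $\|\mu\|\le201\alpha$.

At the point $z+w_1\in K$, the two blocks of (4.2) have norms at most $3\alpha$ and $2\alpha$, so the residual is less than $4\alpha$. By (2.1), $\hat v$ is within $5\alpha$ of a point $v\in K$ whose residual is at most $10\alpha$. Hence

$$
\|v-z_0\|\le10\eta,\qquad\|A'(v-z)\|\le11\alpha .
$$

By (4.4), the midpoint of $v$ and $2x-z+w_2$ lies in $K$. Thus $u=\frac12(v-z+w_2)$ belongs to $K-x$. It satisfies $\|u\|\le1$ and $\|A'u\|\le7.5\alpha$.

If $u\in U$, then $\|u\|\le15\alpha$. Otherwise, $\langle\theta,u\rangle>-2\alpha$. In both cases,

$$
\langle\theta,v-z_0\rangle=\eta+2\langle\theta,u\rangle-\langle\theta,w_2\rangle\ge\eta-32\alpha .
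$$

It follows that $\|\hat v-z_0\|\le10.05\eta$ and $\langle\theta,\hat v-z_0\rangle\ge0.63\eta$, so (4.3) holds. The acceptance probability is at least $0.9$. □

**Remark 4.1** (finite precision) In both tests, all data are polynomially bounded except with probability $o(1)$, and all accuracy requirements have inverse polynomial slack. Rounding the query to sufficiently high inverse polynomial precision therefore preserves the stated advantages. In Lemma 4.2 this uses nonexpansiveness. In Lemma 4.5 it uses the second block of (4.2), which keeps $v$ bounded. Once its random choices are fixed, each test is a polynomial-size circuit with one call of the kind allowed by Definition 2.1.

## 5 Optimality of bidualization

We now choose the mapping $G$. Assume that there exist one-way functions secure against polynomial-size circuits. By [14], for every $\beta\in(0,1)$ there is then a polynomial-time mapping $G:\{0,1\}^d\to\{-1,1\}^p$, with $d=\lceil n^\beta\rceil$, against which every polynomial-size test has advantage $o(1)$.

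**Theorem 5.1** *Assume that such one-way functions exist. Let $0<\gamma<1$, let $n^\gamma\le k\le n/200$, and set $D=Ck\log n$. There are models $\Sigma\subseteq\mathbb R^n$ of complexity $D$ with the following properties.*

*(a) The projection onto $\Sigma$ is computable in polynomial time, and the envelope $\mathcal S_\Sigma$ is tractable.*

*(b) Hard thresholding attains risk $O(\sigma^2D)$, and its iterative version recovers every signal from $O(D)$ measurements. Some convex regularizer also attains risk $O(\sigma^2D)$ and has $\operatorname{err}_m=0$ for $m\ge CD$.*

*(c) Let $(Ck/n)^3\le\sigma^2k\le1$. Every tractable sequence of nonexpansive mappings $P$, and in particular of proximal mappings, satisfies for all large $n$*

$$
\operatorname{risk}_\sigma(P)\ge n^{-\gamma}(\sigma^2D)^{2/3}.
$$

*(d) Let $k\le m\le cn$. Every tractable sequence of proper closed convex functions $R$ satisfies for all large $n$*

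$$
\operatorname{err}_m(R)\ge n^{-\gamma}D/m.
$$

*Proof* Take $\beta=\gamma/11$ and $\Sigma=\Sigma_G$. Part (a) follows from Lemmas 3.1 and 2.2. Part (b) follows from Remark 2.1 and Theorem 3.1.

We have $d^{10}\log n=o(n^\gamma)$. If (c) or (d) failed for infinitely many $n$, Lemma 4.2 or Lemma 4.5 would give a test with constant advantage for infinitely many $n$. Fix its random choices so as to preserve the advantage, and replace its single call by the circuit of Definition 2.1. By Remark 4.1, the result is a polynomial-size circuit. This contradicts the choice of $G$. □

**Remark 5.1** The ranges in (c) and (d) are the natural ones. For $\sigma^2k<(k/n)^3$, the identity mapping has risk $\sigma^2n<(\sigma^2k)^{2/3}$. For $\sigma^2k>1$, the zero mapping has risk $1<(\sigma^2k)^{2/3}$. For $m\ge n$, no regularizer is needed.

Bidualization accesses the model only through its projection. Among procedures of that kind, it is optimal without any complexity assumption. A *black-box convexification* is an algorithm that, for every model $\Sigma$ containing the coordinate axes, performs task (a) of Definition 2.1 for some nonexpansive $P_\Sigma$, or task (b) for some proper closed convex $R_\Sigma$. It learns about $\Sigma$ only through polynomially many calls to $H_\Sigma$. Its other computations are unrestricted, and it may know $k$, $\sigma$ and $m$.

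**Theorem 5.2** *Let $\lceil\log^2n\rceil\le k\le n/200$, and let $\sigma$, respectively $m$, be as in Theorem 5.1. For every black-box convexification and all large $n$, there is a model of complexity $Ck\log n$ on which*

$$
\operatorname{risk}_\sigma(P_\Sigma)\ge\frac{c(\sigma^2k)^{2/3}}{\log^{20}n},\qquad\text{respectively}\qquad
\operatorname{err}_m(R_\Sigma)\ge\frac{ck}{m\log^{10}n}.
$$

*Proof* Take $d=\lceil\log^2n\rceil$, and suppose that the bound fails on $\Sigma_G$ for every $G$. Lemma 3.1, together with Lemma 4.2 or Lemma 4.5, gives a single test that makes $n^{O(1)}$ queries to $G$ and has advantage at least $0.1$ for every $G$.

Let $G$ be a uniformly random mapping, and let $s$ and $\omega$ be independent and uniform. Obtain $G'$ from $G$ by changing its value at $s$ to $\omega$. Then $(G',\omega)$ has the same law as $(G,G(s))$. The runs of the test on $(G,\omega)$ and $(G',\omega)$ agree unless the first run queries $s$. This has probability at most $n^{O(1)}2^{-d}=o(1)$. The average advantage is therefore $o(1)$, a contradiction. □

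## 6 Concluding remarks

We determined, up to the factors in Theorems 5.1 and 5.2, the best rates that tractable convex regularization can guarantee on models with a tractable projection. They are $(\sigma^2D)^{2/3}$ for denoising and $D/m$ for recovery, and bidualization attains both.

The statement is a worst case over models, and the hard models are constructed for the purpose. Particular models can admit better tractable regularizers, as the $\ell_1$-norm shows. The lower bounds also require the regularizer to be fixed before the measurement matrix and the data are seen. It would be interesting to find the same gap in a model already used in applications, and to characterize the models on which the envelope can be improved in polynomial time.
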